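# Exponentially long fast-closure computations with linearly many triplets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast-closure algorithm for semi-graphoid independence relations repeatedly combines the triplets of a set and discards the redundant ones. Its high running times are commonly attributed to the growth of the intermediate sets. We ask whether the computation is efficient when these sets remain small, and show that it need not be. On $n$ variables, the algorithm can take $2^{\Omega(n)}$ iterations while the starting set and every non-redundant set it constructs have $O(n)$ triplets. Linear size is the threshold, since sets of $o(n)$ triplets allow only $2^{o(n)}$ iterations. With sets of at most $4n^2$ triplets, the number of iterations can come within a polynomial factor of the maximum over all runs. We further show that semi-graphoid implication is coNP-complete under the promise that the fast-closure basis has polynomial size. Unless P = NP, no algorithm computes this basis in time polynomial in the sizes of its input and output.

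**Keywords:** Independence relations; Semi-graphoids; Fast-closure computation; Number of iterations; Output-sensitive complexity

## 1. Introduction

Reasoning about probabilistic independence commonly rests on the semi-graphoid rules [11]. A few independence statements, or triplets, can have exponentially many consequences under these rules, so the consequences need a concise representation. Studený [13] proposed listing only the maximal ones and gave an iterative algorithm for finding them. With later improvements [2,7], this is the algorithm for *fast-closure computation*.

An iteration of the algorithm takes time polynomial in the size of the current triplet set. In experiments these sets can grow far beyond the final result [1], and Van der Gaag, Baioletti and Bolt [6] developed a lattice structure for handling them more efficiently. They also observed that it is not known how the number of iterations relates to the sizes of the intermediate sets.

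This suggests a basic question: *if the triplet sets never become large, is the closure easy to compute?* There is reason to hope so. Every iteration before the last yields a new maximal triplet, and a triplet is discarded only in favour of one with more variables in its first two arguments. A long run with small sets must therefore keep discarding its own history without creating shortcuts for the work that remains.

We show that such runs exist, and we determine how many triplets they need. Let $\tau(n,M)$ be the largest number of iterations of a run on $n$ variables in which the starting set and all subsequent non-redundant sets have at most $M$ triplets. We prove that, for some constant $c>0$ and all sufficiently large $n$ and $M$,

$$2^{c\min(n,M)}\;\le\;\tau(n,M)\;\le\;\binom{n+M-1}{M}.$$

Runs of $2^{\Omega(n)}$ iterations thus exist precisely when $\Omega(n)$ triplets are allowed. We also show that $4n^2$ triplets allow $2^n/(16n^2)$ iterations for $n\ge 13$, whereas no run has more than $O(n^22^n\log n)$. Finally, unless P = NP, no other algorithm runs in time polynomial in $n$ and $M$.

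The closest earlier result is due to Matúš [9], who constructed inferences in which the semi-graphoid rules must be applied recursively $2^{n-2}-1$ times. To our knowledge, long inferences have not previously been combined with any bound on the number of triplets kept along the way. Peña [12] compares representations by maximal and by elementary triplets, leaving their relative running times open. Implication is known to be coNP-complete for stable independence [10], which obeys stronger derivation rules than the ones studied here.

Section 2 reviews the algorithm, and Section 3 bounds its number of iterations from above. Sections 4 and 5 construct long runs with quadratically and with linearly many triplets, respectively. Section 6 draws the consequences for arbitrary algorithms, and Section 7 concludes.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ variables. We often write unions by juxtaposition. A *triplet* $\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $V$ with $A,B\neq\varnothing$. The set $C$ is its *separating set*, and $\langle B,A\mid C\rangle$ is its *transpose*. The *closure* $\overline J$ of a triplet set $J$ consists of all triplets derivable from $J$ by symmetry, decomposition, weak union and contraction.

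We write a triplet as a word over $V$. A variable has the letter $\mathsf a$, $\mathsf b$ or $\mathsf c$ if it lies in $A$, $B$ or $C$, respectively, and the letter $\mathsf o$ otherwise. The letters are ordered by placing each of $\mathsf c,\mathsf o$ below each of $\mathsf a,\mathsf b$. A triplet $\theta$ is *g-included* in $\theta'$, written $\theta\sqsubseteq\theta'$, if $\theta$ or its transpose is letterwise at most $\theta'$.

For $\theta_i=\langle A_i,B_i\mid C_i\rangle$ and $X_i=A_iB_iC_i$, Studený's operator is

$$gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle .$$

It is defined when $C_1\subseteq X_2$, $C_2\subseteq X_1$, and the first two arguments of the result are non-empty. The operator acts letterwise by the following table, where rows refer to $\theta_1$ and a dash makes the whole result undefined.

| | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ | $\mathsf o$ |
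|---|---|---|---|---|
| $\mathsf a$ | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ | $\mathsf o$ |
| $\mathsf b$ | $\mathsf b$ | $\mathsf b$ | $\mathsf b$ | $\mathsf o$ |
| $\mathsf c$ | $\mathsf c$ | $\mathsf c$ | $\mathsf c$ | – |
| $\mathsf o$ | $\mathsf o$ | $\mathsf b$ | – | $\mathsf o$ |

A *product* of two triplets is any result of applying $gc$ to them, in either order and with either or both transposed. Except when evaluating $gc$, we identify a triplet with its transpose. Contraction is a special case of taking a product.

The fast-closure algorithm starts with $J_0=J$. It forms $J_{i+1}$ from the $\sqsubseteq$-maximal triplets among the members of $J_i$ and their pairwise products, and it stops when nothing changes. Its result, the *fast-closure basis*, is the set of maximal triplets of $\overline J$ [2,13]. The lattice organisation of [6] computes the same sequence of sets.

**Definition 1.** The *length* of a run is the least $t\ge1$ with $J_t=J_{t-1}$. Its *peak size* is $\max_{i\ge0}|J_i|$. The largest length of a run on $n$ variables with peak size at most $M$ is denoted by $\tau(n,M)$.

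The peak size does not count the $O(|J_i|^2)$ products inspected within an iteration. We say that a triplet set *generates* the triplets g-included in its members. We write $D_i$ for the set generated by $J_i$, taking $J_i=J_t$ for $i>t$.

**Lemma 1.** *If $\theta_1\sqsubseteq\theta_1'$ and $\theta_2\sqsubseteq\theta_2'$, then every product of $\theta_1,\theta_2$ is g-included in a product of $\theta_1',\theta_2'$. Hence, if $G$ generates $D_i$, then $G$ and its pairwise products generate $D_{i+1}$.*

**Proof.** Raising either argument of a defined table entry gives a defined entry that is at least as large. In particular, entries $\mathsf a$ and $\mathsf b$ are preserved. □

## 3. Upper bounds on the number of iterations

Our first bound sorts the triplets into strata by the size of $A\cup B$, as is done in [6] for a fixed separating set. The argument is an instance of the multiset ordering [4].

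**Proposition 2.** *With $\nu=\min(n,4^M)$, we have $\tau(n,M)\le\binom{\nu+M-1}{M}$. In particular, $\tau(n,M)\le4^{M^2}$ for every $n$.*

**Proof.** Call two variables equivalent if they have the same letter in each triplet of $J_0$. There are at most $\nu$ classes. Since $gc$ acts letterwise, equivalent variables have the same letter in every triplet of the run. Let the *rank* of such a triplet be the number of classes in $A\cup B$. It lies between $2$ and $\nu$, and it increases strictly under proper g-inclusion.

For $1\le i<t-1$, consider the highest rank at which $J_i$ and $J_{i+1}$ differ. A triplet that is dropped from $J_i$ is properly g-included in a new triplet, which has higher rank. At the rank under consideration, therefore, triplets are only added.

The vectors that count the triplets of $J_1,\dots,J_{t-1}$ by decreasing rank thus increase lexicographically. They are non-zero, and they have $\nu-1$ entries with sum at most $M$. Hence $t-1\le\binom{\nu+M-1}{M}-1$. The binomial coefficient is at most $\nu^M$. □

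The second bound holds regardless of the peak size. A triplet is *elementary* if $|A|=|B|=1$.

**Proposition 3.** *Every run on $n$ variables has length $O(n^22^n\log n)$.*

**Proof.** Let $K_i$ consist of the triplets all of whose g-included elementary triplets lie in $D_i$. Then $D_i\subseteq K_i$.

The triplet $\langle A,B_1B_2\mid C\rangle$ is a product of the two triplets $\langle A,B_1\mid C\rangle$ and $\langle A,B_2\mid CB_1\rangle$, both of which it g-includes. By repeatedly halving the first two arguments, we find $K_i\subseteq D_{i+\ell}$ for $\ell=2\lceil\log_2n\rceil$.

If $D_{i+\ell+1}$ has no more elementary triplets than $D_i$, then $D_{i+\ell+1}\subseteq K_i\subseteq D_{i+\ell}$, and the run has stopped. There are $\binom n22^{n-2}$ elementary triplets, so the bound follows. □

## 4. Long runs with quadratically many triplets

We now show that polynomially small sets allow runs of nearly maximal length. We let the algorithm execute a binary counter, using the format of planning operators with positive preconditions (see [3]).

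**Definition 2.** Fix a variable $y$.

- A *state* is a non-empty set $X\subseteq V\setminus\{y\}$, identified with the triplet $\langle y,X\mid\varnothing\rangle$.
- An *action* is a triplet $\rho=\langle yH,N\mid C\rangle$ with $C\ne\varnothing$. It *deletes* the variables that do not occur in it. It *applies* to a state $X\supseteq C$, and yields $\rho(X)=(X\cap H)\cup N\cup C$.
- The *traces* of $\rho$ are the triplets $\rho_Z=\langle Z,yN\mid C\rangle$ with $\varnothing\ne Z\subseteq H$.
- Two actions *conflict* if one deletes a variable from the separating set of the other.

Conflicts prevent the algorithm from composing actions into shortcuts.

**Lemma 4.** *Let $J_0$ consist of one state and a set of pairwise conflicting actions. Let $S_i$ be the set of states reachable in at most $i$ steps, with $S_{-1}=\varnothing$. Then $D_i$ is generated by the actions, the states in $S_i$, and the traces $\rho_{X\cap H}$ for which $\rho$ applies to $X\in S_{i-1}$.*

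**Proof.** We use induction and Lemma 1, and read the products of the listed generators from the table. For each listed trace $\rho_Z$, the state $\pi=Z\cup N\cup C$ lies in $S_i$.

The products of two states are g-included in one of them. Actions or traces that stem from different actions have no products, because of the conflict.

For a single action $\rho$, the only product with itself is $\rho$, and the products of two of its traces are g-included in one of them. The products of $\rho$ and $\rho_Z$ are $\rho$, $\rho_Z$, $\langle N,yZ\mid C\rangle\sqsubseteq\rho$, and $\langle y,ZN\mid C\rangle\sqsubseteq\pi$.

It remains to combine a state $\chi=\langle y,X\mid\varnothing\rangle$ with $\theta\in\{\rho,\rho^T,\rho_Z,\rho_Z^T\}$. This requires $C\subseteq X$. Whenever the results are defined, we have:

- $gc(\theta,\chi)=\langle y,X\setminus C\mid C\rangle\sqsubseteq\chi$.
- $gc(\chi,\theta)$ equals $\rho(X)$ for $\theta=\rho$, and is g-included in $\pi$ for $\theta=\rho_Z^T$. It is undefined in the other two cases.
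- $gc(\theta,\chi^T)\sqsubseteq gc(\chi^T,\theta)$. The latter arises from $\theta$ by placing $y$ in the second argument and intersecting the first argument with $X$. It equals $\rho_{X\cap H}$ for $\theta=\rho$, and is g-included in $\rho$ or $\rho_Z$ in the other cases.

The only new generators are therefore $\rho(X)$ and $\rho_{X\cap H}$, for $\rho$ applying to $X\in S_i$. □

We identify subsets of $\{x_0,\dots,x_{m-1}\}$ with binary numbers, with $x_0$ as the lowest bit. The numbers $0,\dots,r$ then have at most $m+1$ inclusion-maximal members. Indeed, each number below $r$ is contained in a number obtained from $r$ by clearing one bit and setting all lower bits.

**Example 1.** The numbers $0,\dots,10$ are covered by $1010$, $1001$ and $0111$. The next number, $1011$, makes the first two of these redundant.

**Theorem 5.** *For all $n\ge13$, we have $\tau(n,4n^2)\ge2^n/(16n^2)$.*

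**Proof.** Let $\ell=2\lceil\log_2n\rceil$ and $m=n-\ell-3\ge2$. We use the variables $y,s,s'$, $u_1,\dots,u_\ell$ and $x_0,\dots,x_{m-1}$. Choose distinct sets $U_0,\dots,U_{m-1}$, each with $\ell/2$ of the variables $u_i$. The starting set consists of the state $\{s,s'\}$ and the following actions, for $0\le j<m$.

| action | $C$ | $N$ | $H$ |
|---|---|---|---|
| test$_j$ | $s\,x_{<j}$ | $U_j$ | $x_{>j}$ |
| carry$_j$ | $U_j$ | $s'x_j$ | $x_{>j}$ |
| reset | $s'$ | $s$ | all $x_i$ |

Two tests with $j<j'$ conflict on $x_j$. A test conflicts with a carry on $s$, and with the reset on $s'$. A carry conflicts with any other carry, and with the reset, on some $u_i$.

Let $j(r)$ be the position of the lowest zero bit of $r$, and put
$$X_r=ss'\cup r,\qquad X_r'=sU_{j(r)}\cup r,\qquad X_r''=s'U_{j(r)}\cup(r+1).$$
Consider the sequence $X_0,X_0',X_0'',X_1,\dots,X_{2^m-1}$. Each state leads to the next one by a test, a carry or the reset, in turn. Any other applicable action either returns the same state, or is a test that takes $X_r$ or $X_r'$ to some $X'_{r'}$ with $r'<r$. So $S_i$ consists of the first $i+1$ states.

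The last state is not g-included in an earlier one. Nor is it g-included in an action or a trace, since these have non-empty separating sets. By Lemma 4, the length of the run is at least $3(2^m-1)\ge2^{m+1}\ge2^n/(16n^2)$.

To bound the peak size, fix an action and a set $Z\subseteq H$. Consider the first state $X$ to which the action applies and for which $X\cap H=Z$. For test$_j$ this is $X_r$, and for carry$_j$ it is $X_r'$, where $r=Z\cup x_{<j}$. For the reset it is $X_0$ if $Z=\varnothing$, and $X''_{Z-1}$ otherwise.

The subsets of $H$ are thus encountered in numerical order, and at any time at most $m+1$ of those encountered are maximal. Each action therefore contributes at most $m+1$ states and $m+1$ traces to $J_i$. The peak size is at most $1+(2m+1)(2m+3)\le4n^2$. □

## 5. Long runs with linearly many triplets

In the construction above, each of the $\Theta(n)$ actions can leave $\Theta(n)$ traces. To reach linear size, we need a computation in which a bounded number of triplets g-includes everything produced by a completed subcomputation. We obtain it from a depth-first traversal of a binary tree. With a view to Section 6, the traversal evaluates a propositional formula at the leaves.

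### 5.1. Boxes

We split $V$ into a set $P$ of *control variables* and a set $Y$ of *data variables*. An interval $I=[I^-,I^+]$ of a power-set lattice is *proper* if $I^-\ne I^+$. For intersecting intervals $I,I'$, their *concatenation* is $I\circ I'=[I^-,I'^+]$. Two intervals are *aligned* if they are disjoint or nested, or have the same bottom or the same top.

**Definition 3.** For proper intervals $E$ of $2^P$ and $I$ of $2^Y$, the *box* $E\times I$ is the triplet $\langle E^+\setminus E^-,\ I^+\setminus I^-\mid E^-\cup I^-\rangle$. We call $E$ its *control part* and $I$ its *data part*.

**Lemma 6.** *Among boxes, g-inclusion is containment. Two boxes $E\times I$ and $E'\times I'$ have no products unless $E$ meets $E'$ and $I$ meets $I'$. In that case, their products are the boxes among*
$$(E\cap E')\times(I\circ I')\quad\text{(horizontal)},\qquad (E\circ E')\times(I\cap I')\quad\text{(vertical)},$$
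*and the two expressions with the factors exchanged. If $I,I'$ are aligned, each horizontal product lies in a factor. If $E,E'$ are aligned, each vertical product lies in a factor.*

**Proof.** The first claim follows from the order on the letters. Transposing just one of the boxes leaves no common letter $\mathsf a$, so both or neither must be transposed. On the letters $\mathsf a,\mathsf c,\mathsf o$ the table computes the intersection of intervals, and on $\mathsf b,\mathsf c,\mathsf o$ it computes their concatenation. Finally, the concatenation of two intersecting aligned intervals lies in one of them. □

### 5.2. The starting set

Let $\varphi$ be a formula in disjunctive normal form with $k\ge1$ propositional variables and $m\ge1$ non-contradictory terms. A *node* of *level* $j$, for $0\le j\le k$, is a binary string $w$ of length $k-j$. If $j\ge1$, its children are $w0$ and $w1$. The nodes of level $0$ are the *leaves*, and are read as truth assignments.

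**Data.** The set $Y$ consists of blocks $k,\dots,1$ of four variables each, followed by one further variable. We write intervals of $2^Y$ as words over $0,1,*$. For an interval $F$, we put ${\uparrow}F=[F^-,Y]$ and ${\downarrow}F=[\varnothing,F^+]$.

A *local* word of level $j$ covers the blocks $j,\dots,1$ and the last variable. Let $Q_j$ be the local word consisting of stars, and let $W_0=Q_0$. For $j\ge1$, put $W_j={*}{*}01\,Q_{j-1}$, and define three *triggers* $T^r$ and three *outputs* $O^r$ of level $j$:

| $r$ | $T^r$ | $O^r$ |
|---|---|---|
| 1 | $1001\,W_{j-1}$ | $0101\,Q_{j-1}$ |
| 2 | $0101\,W_{j-1}$ | $0010\,Q_{j-1}$ |
| 3 | $0010\,Q_{j-1}$ | $W_j$ |

Let $L^r=[Q_j^-,(T^r)^-]$ and $R^r=[(T^r)^+,Q_j^+]$. These two intervals are disjoint, and concatenating $L^r,T^r,R^r$ gives $Q_j$. In block $j$, every element of $O^r$ is incomparable with the value of $T^r$. Hence:

(D1) Among the intervals with endpoints in the chain $Q_j^-\subset(T^r)^-\subset(T^r)^+\subset Q_j^+$, only $Q_j$ meets $O^r$.

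We encode the bit $0$ by the block $1001$ and the bit $1$ by the block $0101$. For a node $w$ and a local word $I$ of the same level $j$, we write $wI$ for the code of $w$ followed by $I$. Put $Q(w)=wQ_j$ and $W(w)=wW_j$, so that $wT^1=W(w0)$ and $wT^2=W(w1)$. The two code blocks are incomparable, and both lie in ${*}{*}01$. Hence:

(D2) If $w$ is a proper descendant of $v$, then $Q(w)\subseteq W(v)$. If neither node is a descendant of the other and $w\neq v$, then $Q(w)$ is disjoint from ${\uparrow}Q(v)$ and ${\downarrow}Q(v)$.

A local word that is used without a node is padded on the left with stars. For each term $\gamma$ of $\varphi$, let $F_\gamma$ have the appropriate code block for each literal of $\gamma$, and stars elsewhere. For a leaf $w$, the interval $Q(w)$ lies in $F_\gamma$ if $w$ satisfies $\gamma$, and is disjoint from $F_\gamma$ otherwise.

**Control.** Each level $j$ has an entry variable $p_j$ and an exit variable $q_j$. If $j\ge1$, it also has three *gates* $g_j^1,g_j^2,g_j^3$. These variables are connected by *channels* $u\to u'$, each of which has an interval of $2^Y$ as its *filter*.

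Level $0$ has one channel $p_0\to q_0$ with filter $F_\gamma$ for each term $\gamma$. Level $j\ge1$ has twelve channels:

| channel | filter |
|---|---|
| $p_j\to p_{j-1}$ | $1001\,Q_{j-1}$ |
| $p_j\to g_j^r$, two for each $r=1,2,3$ | $L^r$ and $R^r$ |
| $q_{j-1}\to g_j^r$, for $r=1,2$ | $T^r$ |
| $g_j^1\to p_{j-1}$ | $O^1$ |
| $g_j^2\to g_j^3$ | $O^2$ |
| $g_j^3\to q_j$ | $O^3$ |

The intention is that a gate holds $wL^r$ and $wR^r$, and can pass on an output only after $wT^r$ has arrived to connect them.

Each channel $e$ has four private variables $e_1,\dots,e_4$. Let $P_j$ consist of $p_j$, $q_j$, the gates of level $j$, and the private variables of the channels of level $j$. The variables in the sets $P_j$ are called *ordinary*. The remaining control variables form the sets $\alpha=\{\alpha_0,\dots,\alpha_k\}$ and $\beta=\{\beta_0,\dots,\beta_k\}$.

**Rules.** A channel $e$ of level $j$, from $u$ to $u'$ with filter $F$, contributes five boxes:

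$$\begin{aligned}
&\text{(R1)}\quad [u,\ u\,e_1\alpha_{\ge j}\beta_{\ge j}]\times2^Y, &&\text{(R2)}\quad [e_1\alpha_{\ge j},\ e_1e_2\alpha_{\ge j}]\times{\uparrow}F,\\
&\text{(R3)}\quad [e_2,\ e_2e_3\beta_{\ge j}]\times2^Y, &&\text{(R4)}\quad [e_3\beta_{\ge j},\ e_3e_4\beta_{\ge j}]\times{\downarrow}F,\\
&\text{(R5)}\quad [e_4,\ e_4u']\times2^Y.
\end{aligned}$$

Each level $j$ has a *finishing rule* $[q_j,\ q_jP_{<j}\alpha\beta]\times2^Y$. For $j\ge1$, we put
$$E_j^{\uparrow}=\big[\alpha_{\ge j-1},\ \alpha\cup\{e_1,e_2: e\text{ of level}<j\}\big],$$
$$E_j^{\downarrow}=\big[\beta_{\ge j-1},\ \beta\cup\{e_3,e_4: e\text{ of level}<j\}\big],$$
and add two *shadow rules* of level $j$:
$$E_j^{\uparrow}\times{\uparrow}(1101\,Q_{j-1}),\qquad E_j^{\downarrow}\times{\downarrow}(0001\,Q_{j-1}).$$
The data parts of these two rules meet $W(w)$ for every node $w$ of level $j$. They are disjoint from $Q(w)$ for every node $w$ of lower level.

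For a node $w$ of level $j$, we define its *start box* and *finish box* by
$$\Sigma(w)=[\varnothing,\ p_j\alpha_{\ge j}\beta_{\ge j}]\times Q(w),\qquad \Phi(w)=[\varnothing,\ q_jP_{<j}\alpha\beta]\times W(w).$$
If $j\ge1$, its two *shadows* are $E_j^{\uparrow}\times{\uparrow}W(w)$ and $E_j^{\downarrow}\times{\downarrow}W(w)$. They are horizontal products of $\Phi(w)$ with the shadow rules of level $j$.

The starting set $J_\varphi$ consists of all rules and the start box of the root. It has $59k+4m+5$ variables and $63k+5m+2$ triplets.

### 5.3. Admissible boxes

The traversal of a node $w$ is a list of *events*: start $w$, the traversals of $w0$ and $w1$ if $w$ is not a leaf, and finish $w$. We take the traversal of the root. If some leaf falsifies $\varphi$, we cut the list directly after the start of the first such leaf. The *box of an event* is $\Sigma(w)$ or $\Phi(w)$, respectively. In *phase* $h$, the first $h$ events have occurred.

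Fix a phase and a started node $w$ of level $j$. To each ordinary variable $v$ that occurs in a channel of level $j$, we assign a family $\mathcal H_w(v)$ of intervals.

For a leaf $w$, we put $\mathcal H_w(p_0)=\{Q(w)\}$. The family $\mathcal H_w(q_0)$ is $\{Q(w)\}$ if $w$ satisfies $\varphi$, and is empty otherwise. For $j\ge1$, the families are as follows.

- $\mathcal H_w(p_j)=\{Q(w)\}$.
- $\mathcal H_w(p_{j-1})$ contains $Q(w0)$, and also $Q(w1)$ if $w0$ is finished.
- $\mathcal H_w(q_j)$ is $\{W(w)\}$ if $w1$ is finished, and is empty otherwise.
- $\mathcal H_w(q_{j-1})$ is the closure under concatenation of the intervals $W(v)$, for the finished nodes $v$ among $w0,w1,w$.
- $\mathcal H_w(g_j^r)$ is $\{wL^r,wR^r\}$ until the gate is *released*. From then on, it consists of all $wI$ for which $I$ has its endpoints in the chain of (D1). Gate 1 is released once $w0$ is finished, and gates 2 and 3 once $w1$ is finished.

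For a channel $e$ from $u$ with filter $F$, put $\mathcal H=\mathcal H_w(u)$. Let $\mathcal H'$ and $\mathcal H''$ consist of the non-empty intervals $I\cap{\uparrow}F$ and $I\cap F$, respectively, with $I\in\mathcal H$. We put
$$\mathcal H_w(e_1)=\mathcal H\cup\mathcal H',\quad \mathcal H_w(e_2)=\mathcal H',\quad \mathcal H_w(e_3)=\mathcal H'\cup\mathcal H'',\quad \mathcal H_w(e_4)=\mathcal H''.$$

All these families have a bounded number of members, each within $Q(w)$, and they only grow with the phase.

**Lemma 7.** *In every phase, the following properties hold.*

*(a) Each family is closed under concatenation.*

*(b) Each member of $\mathcal H_w(q_{j-1})$ lies in $W(w)$. For $s=0,1$, it either contains $W(ws)$ or is disjoint from it.*

*(c) For each channel $e$ of level $j$ with target $u'$, we have $\mathcal H_w(e_4)\subseteq\mathcal H_w(u')$.*

**Proof.** For the entry, exit and gate variables, (a) is immediate. For the private variables, suppose that filtered copies of $I,I'\in\mathcal H$ meet. Then $I\circ I'\in\mathcal H$. The concatenation of the copies has bottom $I^-$ or $I^-\cup F^-$, and top $I'^+$ or $I'^+\cap F^+$. It is therefore the copy of $I\circ I'$ that is filtered from below like the first and from above like the second. This copy lies in the same family.

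For (b), each endpoint of a member is the corresponding endpoint of $W(w)$, $W(w0)$ or $W(w1)$, so the member lies in $W(w)$. If neither endpoint comes from the sibling of $ws$, the member contains $W(ws)$. Otherwise, block $j$ makes the two disjoint.

Property (c) is immediate for the channels leaving $p_j$. For a channel $q_{j-1}\to g_j^r$, property (b) shows that the only possible result is $wT^r$, and it arises only when the gate is released. For a channel leaving a gate, (D1) shows that the only possible result is $wO^r$, again only after release. These results are $Q(w1)$, $wT^3$ and $W(w)$ for $r=1,2,3$, and they then belong to the families of the targets. □

**Definition 4.** A *token* of a started node $w$ of level $j$ is a box $[\varnothing,S_0S_\alpha S_\beta]\times I$ such that:

- $S_0$ is a non-empty subset of two consecutive variables in the sequence $u,e_1,e_2,e_3,e_4,u'$ of some channel of level $j$;
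- $S_\alpha\in\{\varnothing,\alpha_{\ge j}\}$ and $S_\beta\in\{\varnothing,\beta_{\ge j}\}$;
- $I\in\mathcal H_w(v)$ for all $v\in S_0$.

A box is *admissible* in a phase if it is a rule, a token of a started node, or the finish box or a shadow of a finished node.

A leaf has $O(m)$ tokens, and any other node has $O(1)$.

### 5.4. The run

The next lemma accounts for all products, including those that the construction does not intend.

**Lemma 8.** *For the run on $J_\varphi$, there are phases $1=h_0\le h_1\le\cdots$, with $h_{i+1}\le h_i+1$, such that the boxes of the first $h_i$ events lie in $D_i$ and all members of $J_i$ are admissible in phase $h_i$.*

**Proof.** The statement holds for $i=0$. Assume it for $i$. Put $h_{i+1}=h_i+1$ if some product of two members of $J_i$ contains the box of the next event, and $h_{i+1}=h_i$ otherwise.

It suffices to show that each product either lies in $D_i$, or is contained in a box of $D_{i+1}$ that is admissible in phase $h_{i+1}$. The maximal members of $D_{i+1}$ are then admissible. By Lemma 6, we may ignore horizontal products when the data parts are aligned, and vertical products when the control parts are aligned.

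We divide the admissible boxes into four kinds:

- *markers* are the tokens and finish boxes;
- *plain* boxes are the rules (R1), (R3), (R5) and the finishing rules;
- *upper* boxes are the rules (R2) and the boxes with control part $E_l^{\uparrow}$ for some $l$;
- *lower* boxes are the rules (R4) and the boxes with control part $E_l^{\downarrow}$ for some $l$.

*Case 1: neither factor is a marker.* Two plain boxes have the same data part. Their control parts have the same bottom or are disjoint, because no two plain rules with different bottoms each have the other's bottom in their top.

Two upper boxes have data parts with the same top. Their control parts are nested or disjoint: the intervals $E_l^{\uparrow}$ increase with $l$, the control parts of the rules (R2) are pairwise disjoint, and that of a rule of level $j$ lies in $E_l^{\uparrow}$ if $j<l$ and is disjoint from it otherwise. Two lower boxes behave in the same way, their data parts having the same bottom.

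Boxes of different kinds have disjoint control parts. The control bottom of an upper box contains $\alpha_k$, which is not in the control top of any lower box. The plain rules with $\alpha_k$ in their top have an entry, exit or gate variable as their bottom, and no such variable occurs in an upper box. Similarly, the control bottom of a lower box contains $\beta_k$. The plain rules with $\beta_k$ in their top have an entry, exit or gate variable, or some $e_2$, as their bottom, and none of these occurs in a lower box.

So Case 1 yields nothing new.

*Case 2: both factors are markers.* Their control parts have the same bottom, so only horizontal products matter. By (D2), we may assume that one marker belongs to a node $w$ of level $j$, and the other to $w$ or a descendant of $w$.

If one is $\Phi(w)$ and the other is not a token of $w$, their data parts are nested. We may therefore assume that one of them is a token of $w$, with data part $I$. If the two control parts share no ordinary variable, the product lies in $\Sigma(w)\in D_i$. Otherwise, let $v$ be a shared ordinary variable. There are three possibilities for the other marker.

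- It is a token of $w$. Then the product is a token of $w$, by Lemma 7(a).
- It is $\Phi(w)$. Then $v\in\{q_j,p_{j-1},q_{j-1}\}$, so $I\subseteq W(w)$ and the data parts are nested.
- It belongs to a proper descendant of $w$. Then $v\in\{p_{j-1},q_{j-1}\}$. If $v=p_{j-1}$, then $I=Q(ws)$ for some $s$, which contains the other data part or is disjoint from it. If $v=q_{j-1}$, the descendant is a child $ws$ and its data part is $W(ws)$. The data parts are then aligned by Lemma 7(b).

*Case 3: one factor is a marker $\mu=[\varnothing,S]\times I$ of a node $w$ of level $j$, and the other, $\rho=E\times F$, is not a marker.* Products require that $E^-\subseteq S$ and that $I$ meets $F$. One vertical product lies in $\mu$. The other is
$$[\varnothing,E^+]\times(I\cap F),$$
which we call the *firing* of $\rho$. If $\rho$ is plain, its data part contains $I$, and the firing is the only product that matters.

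*(i) $\rho$ is a shadow rule or a shadow, of level $l>j$.* The data part of a shadow rule of level $l$ is disjoint from $Q(w)$. By (D2), $\rho$ is therefore a shadow of a finished ancestor $v$ of $w$, and $I\subseteq W(v)\subseteq F$. The data parts are nested, and the firing lies in $\Phi(v)\in D_i$.

*(ii) $\mu=\Phi(w)$, and (i) does not apply.* First suppose that $\rho$ is a channel or finishing rule of level below $j$, or a shadow rule or shadow of level at most $j$. Then $E^+\subseteq S$, so the firing lies in $\mu$.

If such a $\rho$ is an upper box, then $E\subseteq E_j^{\uparrow}$ and $F^+=Y$. One horizontal product lies in $\rho$, and the other lies in the shadow $E_j^{\uparrow}\times{\uparrow}W(w)$. This shadow is admissible, and it belongs to $D_{i+1}$ by Lemma 1. Lower boxes are handled by the other shadow of $w$.

The only further rules with $E^-\subseteq S$ are the finishing rule of level $j$ and the rules (R1) with bottom $q_{j-1}$ or $q_j$. Their firings are $\Phi(w)$, tokens of $w$, and tokens of the parent of $w$, respectively.

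*(iii) $\mu$ is a token, and (i) does not apply.* The set $S$ contains no $\alpha_{l-1}$ or $\beta_{l-1}$ with $l\le j$. So $\rho$ is a channel rule or a finishing rule.

Suppose that $\rho$ is a channel rule of level $j$. Its firing is a token of $w$, by the definition of the families and Lemma 7(c). A horizontal product with (R2) requires $e_2\in S$, and one with (R4) requires $e_4\in S$. In both cases $I\subseteq F$, so the data parts are nested.

Otherwise $\rho$ is plain, and its bottom is one of three variables.

- *The bottom is $p_{j-1}$.* Then $\rho$ is a rule (R1) of level $j-1$, and $I=Q(ws)$, where $s=0$ or $w0$ is finished. So the start of $ws$ has occurred or is the next event. The firing contains $\Sigma(ws)$, and is a token of $ws$ in phase $h_{i+1}$.
- *The bottom is $q_{j-1}$.* Then $\rho$ is the finishing rule of level $j-1$. If $w$ is finished, the firing lies in $\Phi(w)\in D_i$. Otherwise $I=W(ws)$ for a finished child, and the firing is $\Phi(ws)\in D_i$.
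- *The bottom is $q_j$.* Then $I=W(w)$, and either $w1$ is finished or $w$ is a leaf satisfying $\varphi$. So the finish of $w$ has occurred or is the next event. Firing the finishing rule of level $j$ gives $\Phi(w)$, so that by Lemma 1 the node $w$ is finished in phase $h_{i+1}$. The other possible firings, of rules (R1) of level $j+1$, are tokens of the parent of $w$ in that phase. □

**Theorem 9.** *The run on $J_\varphi$ has peak size $O(k+m)$. The finish box of the root lies in $\overline{J_\varphi}$ if and only if $\varphi$ is a tautology. In that case, the run has length at least $2^{k+2}-3$.*

**Proof.** The set $J_0$ has size $O(k+m)$. Let $i\ge1$, and let $v$ be a node that is finished in phase $h_{i-1}$. Its finish box and its shadows all lie in $D_i$. By (D2), these boxes contain all tokens, finish boxes and shadows of the proper descendants of $v$.

The nodes that are started but not finished in phase $h_{i-1}$ form a path from the root. Apart from rules, $J_i$ therefore contains only boxes of the root and of children of nodes on this path. There are at most $2k+1$ such nodes, of which at most two are leaves. Hence $|J_i|=O(k+m)$.

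The finish box of the root has both $q_k$ and $\alpha_0$ in its control top, and no other admissible marker does. All other admissible boxes have a non-empty control bottom. By Lemma 8, this finish box can lie in $D_i$ only if the root is finished in phase $h_i$. That requires $\varphi$ to be a tautology and all $2(2^{k+1}-1)$ events to have occurred, so that $i\ge2^{k+2}-3$.

Conversely, let $\varphi$ be a tautology. We show by induction on the level that $\Phi(w)$ is derivable whenever $\Sigma(w)$ is. Five firings carry a box $[\varnothing,u]\times I$ through a channel to $[\varnothing,u']\times(I\cap F)$, provided that $I\cap F$ is proper.

For a leaf, we use the channel of a satisfied term and then the finishing rule. For a node $w$ of level $j\ge1$, we carry $Q(w0)$ to $p_{j-1}$, fire a rule (R1) to obtain $\Sigma(w0)$, and obtain $\Phi(w0)$ by induction. Gate 1 then receives $wL^1$, $wT^1$ and $wR^1$, and two horizontal products give $Q(w)$. Its output yields $\Sigma(w1)$, and hence $\Phi(w1)$. In the same way, gate 2 now delivers $wT^3$ to gate 3, and gate 3 delivers $W(w)$ to $q_j$. The finishing rule gives $\Phi(w)$. □

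**Corollary 10.** *There is a constant $c>0$ such that $\tau(n,M)\ge2^{c\min(n,M)}$ for all sufficiently large $n$ and $M$. For any function $M(n)$, we have $\tau(n,M(n))=2^{\Omega(n)}$ if and only if $M(n)=\Omega(n)$.*

**Proof.** Apply Theorem 9 to the formula that consists of one empty term, taking $k$ to be a sufficiently small constant fraction of $\min(n,M)$. Unused variables do not affect the run. This gives the lower bound.

If $M(n)/n\to0$ along some sequence of values of $n$, then Proposition 2 gives $\tau(n,M)\le\big(e(n+M)/M\big)^M=2^{o(n)}$ along that sequence. □

By Lemma 1, a triplet obtained by $i$ applications of the $gc$-operator lies in $D_i$. The lower bounds of Theorems 5 and 9 therefore also bound the number of applications needed under any other order of combining triplets.

## 6. Consequences for other algorithms

An algorithm for the fast-closure basis need not construct derivations at all. We now show that small triplet sets do not make the problem tractable for such algorithms either, unless P = NP.

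In the *bounded implication problem*, we are given a triplet set $J$, a triplet $\theta$, and a number $M$ in unary. We are promised that the fast-closure basis of $J$ has at most $M$ triplets, and must decide whether $\theta\in\overline J$.

Our certificate for non-implication is a short inductive invariant, a notion studied in program verification [5]. Our enumeration procedure follows the pattern of the algorithm of Lucchesi and Osborn for candidate keys [8].

**Theorem 11.** *(a) The bounded implication problem is coNP-complete. It remains coNP-hard for starting sets of peak size $O(n)$.*

*(b) Given $J$ and a valid bound $M$ on the size of its fast-closure basis, that basis can be computed in time polynomial in $n$, $|J|$ and $M$ if and only if P = NP.*

**Proof.** (a) Call a triplet set $G$ *sufficient* if it generates all members of $J$ and all products of its own members. This can be checked in polynomial time. By Lemma 1, a sufficient set generates every $D_i$, and hence all of $\overline J$. The fast-closure basis is itself sufficient.

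Under the promise, $\theta\notin\overline J$ therefore holds exactly when some sufficient set of at most $M$ triplets does not generate $\theta$. This places the problem in coNP. Hardness follows from Theorem 9, because deciding whether a formula in disjunctive normal form is a tautology is coNP-complete.

(b) An algorithm of the stated kind decides the problem in (a) in polynomial time, which implies P = NP.

Conversely, if P = NP, then membership in $\overline J$ can be tested in polynomial time under the promise. Start with $G=\varnothing$. While $G$ is not sufficient, take a member of $J$, or a product of members of $G$, that $G$ does not generate. Change its letters $\mathsf c$ and $\mathsf o$ into $\mathsf a$ or $\mathsf b$, one at a time, for as long as this is possible within $\overline J$. Add the result to $G$.

Each round adds a new maximal triplet of $\overline J$, so there are at most $M$ rounds. The final set is sufficient and consists of maximal triplets, so it is the fast-closure basis. □

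**Corollary 12.** *Unless P = NP, no algorithm computes the fast-closure basis in time polynomial in $n$ and the peak size. In particular, under the same assumption, none does so in time polynomial in the sizes of its input and output.*

**Proof.** On the sets $J_\varphi$, such an algorithm would run in time polynomial in the size of $\varphi$. By Theorem 9, its output determines whether $\varphi$ is a tautology. □

## 7. Concluding observations

We have shown that the length of a fast-closure computation is a source of difficulty separate from the sizes of its triplet sets. Linearly many triplets are necessary and sufficient for $2^{\Omega(n)}$ iterations. Quadratically many suffice to come within a polynomial factor of the longest possible run. Data structures such as the lattice of [6] lower the cost of each iteration, but a polynomial worst-case guarantee cannot follow from keeping the sets small.

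Our starting sets are designed to be slow, and the constants in Section 5 are large. The results say nothing about typical instances, and they concern the semi-graphoid rules only. We also have not determined the exact growth of $\tau(n,M)$ when $M$ is much smaller than $n$. In that range, $\log\tau(n,M)$ lies between $\Omega(M)$ and $O\big(M\min\{M,\log(2n/M)\}\big)$, and it remains open whether additional variables can raise it above $O(M)$.
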